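# Elementary Proofs of the Hawkins–Olive Limits on Resampling Algorithms, with Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hawkins and Olive (2002) argued that the best of $K$ random elemental fits approaches the $p$ regression coefficients no faster than $K^{-1/p}$. They also argued that a fixed number of starts of bounded size gives an inconsistent estimator, even after "concentration." We give elementary proofs of corrected forms of both claims.

For errors whose density is positive and continuous near zero, the first claim follows in a few lines from a finite sample inequality, provided the mean predictor norm is bounded. For the second, a reflection of the errors replaces the asymptotic expansions on which the original argument rests. This proof assumes a bounded number of steps, a symmetric error density that is positive out past the trimming points, and a nondegenerate design with uniformly integrable squares.

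Some correction is unavoidable. The first claim can fail for predictors that are only bounded in probability, and the second is false in the normal model if concentration is iterated to convergence.

**KEY WORDS:** Concentration; Consistency; Elemental Sets; LTS; Random Starts.

## 1 Introduction

Let the data follow the linear model

$$y_i = x_i^T\beta + e_i, \qquad i = 1,\ldots,n, \tag{1.1}$$

where $x_i\in\mathbb{R}^p$ and the errors are iid with density $f$, independent of the predictors. The least trimmed squares (LTS) estimator of Rousseeuw (1984) minimizes the sum of the $c$ smallest squared residuals.

In practice LTS is approximated by resampling. The algorithm draws $K$ small subsets of cases and fits each one to get a *start*. A start is *elemental* if it is the exact fit to $p$ cases. A *concentration step* replaces a fit by the ordinary least squares (OLS) fit to its *covered* cases, the $c$ cases with the smallest absolute residuals (Ruppert 1992; Hawkins and Olive 1999; Rousseeuw and Van Driessen 2006). The last fit computed from a start is its *attractor*, and the algorithm returns one of the attractors.

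The main result of Hawkins and Olive (2002), hereafter HO, has two parts. Their Lemma 1, which builds on Hawkins (1993), assigns the rate $K^{-1/p}$ to the best elemental start. It is displayed as an upper bound on the error, but is argued and used as a lower bound. The argument works with the inverse of the elemental design matrix and a binomial count of small errors. We prove both bounds, and the lower bound needs neither device. The upper bound adapts the idea of taking one case from each of $p$ separated regions, which we recall from the treatment of all elemental sets by Olive and Hawkins (2007).

The second part, HO's Remark 1, asserts inconsistency for a fixed number of bounded starts. It is deduced from the asymptotic theory of reweighted least squares, notably Ruppert and Carroll (1980) and He and Portnoy (1992). The difficulty lies in that theory. Moreover, HO quote it for an initial fit that converges at a polynomial rate, which a start of bounded size does not. Our proof makes exact HO's informal suggestion that the covered cases inherit the "tilt" of the start. It uses no expansion, no empirical process bound and no smoothness of $f$.

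HO give no distributional conditions for Remark 1, and they iterate to convergence. In that form the assertion is false, so we prove it for a bounded number of steps and under stated conditions. We claim no priority for noticing that the number of steps matters. As we recall, Olive (2017) also fixes it. Johansen and Nielsen (2013) analyze the fixed point of iterated trimming with a cutoff, and Shen and Sanghavi (2019) remark that iterated trimming is consistent on clean data.

Section 2 states the results and section 3 gives their practical meaning. Section 4 shows why the original claims need correction. The proofs of the results in section 2 are in the appendix.

## 2 Inconsistency of Resampling Algorithms

The subsets are drawn uniformly, independently of each other and of the data. A subset of rank below $p$ may be discarded. Following HO, write $b_{os,n}$ for the start nearest to $\beta$ in Euclidean norm and $b_{oa,n}$ for the nearest attractor. No rule for choosing among the attractors can do better than $b_{oa,n}$.

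We condition on the predictors and let $G_n$ be the empirical distribution of $x_1,\ldots,x_n$. Call the design *regular* if $\{G_n\}$ is tight and no weak limit of a subsequence is carried by a proper linear subspace.

Every design condition below holds for bounded predictors if the smallest eigenvalue of $n^{-1}\sum x_ix_i^T$ is eventually bounded away from zero. They also hold almost surely for iid predictors with a finite nonsingular second moment matrix. For random predictors, the unconditional statements follow from the conditional ones by Fatou's lemma.

**Theorem 1.** (Proof in the appendix.) Let $f$ be positive and continuous near zero, so that $L=\sup_{s>0}P(|e_1|\le s)/s$ is finite. Let the $K$ starts be elemental.

(a) For every design, all $n$ and $K$, and every $t>0$,

$$P(\|b_{os,n}-\beta\|\le t)\ \le\ K\Big[\frac1n\sum_{i=1}^n \min(1,\,Lt\|x_i\|)\Big]^p. \tag{2.1}$$

(b) If the design is regular, $K\to\infty$ and $K\le\binom np$, then $\|b_{os,n}-\beta\|=O_P(K^{-1/p})$.

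**Remark 1: The rate of the best start.** If $n^{-1}\sum\|x_i\|\le m$, then (2.1) gives

$$P(\|b_{os,n}-\beta\|\le \epsilon K^{-1/p})\le (Lm\epsilon)^p$$

for every $\epsilon>0$. Thus the rate is no better than $K^{-1/p}$, and part (b) says when that rate is attained.

If $K$ is fixed, tightness of $\{G_n\}$ alone makes the right side of (2.1) tend to zero with $t$, uniformly in $n$. Elemental resampling without concentration is then inconsistent, whatever criterion selects the fit.

**Theorem 2.** (Proof in the appendix.) Suppose that

1. the design is regular and $\|x\|^2$ is uniformly integrable under $\{G_n\}$;
2. $c/n\to\alpha\in(0,1)$;
3. $f$ is symmetric about zero and positive on an interval $(-a,a)$ of probability greater than $\alpha$, where $a=\infty$ is allowed.

Let $K$, $h$ and $k$ be constants. Use $K$ starts, each an OLS or $L_1$ fit to between $p$ and $h$ cases, and apply at most $k$ concentration steps to each. Then there is an $\epsilon>0$ such that

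$$P(\|b_{oa,n}-\beta\|>\epsilon)>\epsilon\quad\text{for all large } n.$$

In particular, the algorithm estimator is inconsistent.

Condition 3 admits every symmetric unimodal density and requires no moments of the errors. We do not claim that symmetry is necessary.

The proof rests on two lemmas, both under conditions 1–3. Take $\beta=0$ and pass to a subsequence along which $G_n$ converges weakly to some $G$. Let $x\sim G$ and $e\sim f$ be independent. Let $q(b)$ be the smallest $\alpha$ quantile of $|e-x^Tb|$, and put

$$S_b=\{|e-x^Tb|\le q(b)\},\qquad T(b)=E[xx^T;S_b]^{-1}\,E[xe;S_b],$$

where $E[Z;S]$ means $E[Z1_S]$. The map $T$ is a concentration step applied to the population.

**Lemma 1.** There is a neighborhood $U$ of $0$ on which the quantile is unique and $T$ is defined. We have $T(b)\to0$ as $b\to0$, but $T(b)\ne0$ for every nonzero $b\in U$. If $a=\infty$, we may take $U=\mathbb{R}^p$.

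**Lemma 2.** The following holds with probability one. Whenever $b_n\to b\in U$ along a subsequence, the fits obtained from $b_n$ by one concentration step converge to $T(b)$.

So a step carries a wrong limit to another wrong limit, and $k$ steps do the same.

**Remark 2: Other concentration steps.** Theorem 2 also holds when the steps use $L_1$ in place of OLS. Under its conditions, this confirms the inconsistency conjectured in HO's Remark 2.

The argument also covers concentration for the minimum covariance determinant (MCD) estimator, for which HO appeal to Lopuhaä (1999). There a start is the mean and covariance of a subset of at least $p+1$ cases, and a step recomputes them from the $c$ cases with the smallest Mahalanobis distances. Suppose the data are iid with an everywhere positive density symmetric about $\mu$, and condition 2 holds. With a fixed number of starts of fixed size and a bounded number of steps, the location estimator is inconsistent for $\mu$. Both extensions are proved in the appendix.

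## 3 Practical implications

**Remark 3: How many starts.** An elemental fit reproduces the errors of its own $p$ cases. Hence, for any design, the chance that some elemental start has all its fitted values within $s$ of the truth is at most $K\,P(|e_1|\le s)^p$. With normal errors, $s$ equal to one standard deviation and $p=50$, an even chance requires more than $9\times10^7$ starts.

**Remark 4: How many steps.** Under the conditions of Theorem 2, a program that relies on small random subsets cannot cap both the number of starts and the number of steps and still be consistent. Example 2 shows that removing the cap on steps is enough in the clean normal model. That example says nothing about resistance to outliers.

## 4 Three Examples

We take $\beta=0$ throughout.

**Example 1: Predictors bounded in probability.** HO's argument for the lower bound assumes only this property, which is not enough. Let $p=1$, let the $x_i$ be iid Cauchy, and let $f$ be as in Theorem 1. Since $E|x|=\infty$, Fatou's lemma gives $P(|e|\le t|x|)/t\to\infty$ as $t\to0$.

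Let $K\to\infty$ with $K=o(\sqrt n)$, so that the sampled cases are distinct with probability tending to one. Then for every $\epsilon>0$,

$$P(K|b_{os,n}|>\epsilon)\le o(1)+\exp\{-K\,P(|e|\le\epsilon|x|/K)\}\to0 .$$

The best start therefore beats the rate $K^{-1/p}$.

**Example 2: Iteration to convergence.** Let the $x_i$ be iid $N_p(0,I)$, let the errors be $N(0,1)$, and let $c/n\to\alpha\in(0,1)$. Iterate from any one start until the fit $b_n$ is the OLS fit to its own covered set $H$. We show that $b_n\to0$ almost surely.

Because OLS is a projection,

$$\sum_{i\in H}(x_i^Tb_n)^2\le\sum_{i\le n}e_i^2=O(n).$$

Suppose $\|b_n\|\to\infty$ and $b_n/\|b_n\|\to w$ along a subsequence. Then $n^{-1}\sum_H(x_i^Tw)^2\to0$. This forces $P(|x^Tw|\le\eta)\ge\alpha$ for every $\eta>0$, which is false. So $b_n$ is bounded.

By Lemma 2, every limit point $b$ satisfies $T(b)=b$. With $u=x^Tb$, this gives

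$$0=E[u(e-u);S_b]=E\Big[u\int_0^{q(b)}t\,\{f(u+t)-f(u-t)\}\,dt\Big].$$

As in the classical proofs of Fisher consistency, the last bracket is negative whenever $u\ne0$, because $f(t)$ decreases strictly in $|t|$. Hence $b=0$. A single elemental start thus gives a consistent estimator, and the bound $k$ cannot be removed from Theorem 2.

**Example 3: A growing number of starts.** HO's Remark 1 also states that the best attractor and the best start have the same rate. For growing $K$ this fails even with one step.

Let $p=1$, with $x_i=1$ for odd $i$ and $x_i=10$ for even $i$. Let the errors be uniform on $(-1,1)$, and take $c=\lceil n/2\rceil$ and $K=\lceil\log n\rceil$. With probability tending to one, some elemental start has $0.3<|b|<1$. Its absolute residuals are below 2 at the odd cases and above 2 at the even cases. One step therefore returns the mean of the odd errors, which is $O_P(n^{-1/2})$. By Remark 1 above, the rate of the best start is no better than $1/\log n$.

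## 5 Conclusion

Under the conditions of section 2, the limits on resampling come from two simple facts. An exact fit is near $\beta$ only if $p$ independent errors are all small. A window that is off center in a symmetric distribution has a mean that is off center in the same direction. The first fact gives the bound $K^{-1/p}$, and the second shows that a bounded number of steps cannot remove the error of a start.

## Appendix

**Mathematical proofs.** Subtracting $x_i^T\beta$ from each $y_i$ shifts every fit by $-\beta$ and changes no residual. We therefore take $\beta=0$, so that $y_i=e_i$. The basic facts about weak convergence used below are in Billingsley (1999).

**Proof of Theorem 1(a).** If $b$ fits the set $J$ exactly and $\|b\|\le t$, then

$$|e_i|=|x_i^Tb|\le t\|x_i\|\quad\text{for every } i\in J.$$

By independence, this has probability at most $\prod_{i\in J}\pi_i$, where $\pi_i=\min(1,Lt\|x_i\|)$. The average of these products over all $p$-subsets $J$ is at most $(n^{-1}\sum\pi_i)^p$, by Maclaurin's inequality for nonnegative numbers (Hardy, Littlewood and Pólya 1952, Theorem 52). Sum over the $K$ starts. QED

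**A consequence of regularity.** Suppose the design is regular and $G_n\to G$ along a subsequence. The support of $G$ contains $p$ linearly independent points. Since matrix inversion is continuous, there are small disjoint open balls $B_1,\ldots,B_p$ around these points and a constant $A$ such that

$$\|w\|\le A\max_j|z_j^Tw|\quad\text{for all } w \text{ and all } z_1\in B_1,\ldots,z_p\in B_p. \tag{A.1}$$

Each ball has positive $G$ measure. So for some $\gamma>0$, each contains at least $\gamma n$ of the predictors for all large $n$ in the subsequence. Put $B=\bigcup B_j$. By (A.1), if $w\ne0$ then $z^Tw$ has no zero on at least one of the balls, and so

$$P(x\in B,\ x^Tw\ne0)>0 \quad\text{for } x\sim G. \tag{A.2}$$

**Proof of Theorem 1(b).** It suffices to prove the bound along a further subsequence of any given subsequence, so assume $G_n\to G$. Fix $M>0$, and put $s=MK^{-1/p}$ and $\lambda=\gamma f(0)M/2$. Let $N_j$ count the cases with $x_i\in B_j$ and $|e_i|\le s$.

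For large $n$ we have $P(|e_1|\le s)\ge f(0)s$. Thus $N_j$ is binomial with mean at least $2\lambda nK^{-1/p}$, which is at least $2\lambda$ because $K\le n^p$. By Chebyshev's inequality, all $N_j\ge\lambda nK^{-1/p}$ except with probability at most $2p/\lambda$.

In that event, a fraction at least $\prod_j (N_j/n)\ge\lambda^p/K$ of all elemental sets consist of one counted case from each ball. By (A.1), the fit to such a set has norm at most $As$. All $K$ draws miss these sets with probability at most $\exp(-\lambda^p)$, and forbidding repeated draws would only lower this. Hence

$$\limsup_n P(\|b_{os,n}\|>AMK^{-1/p})\le 2p/\lambda+\exp(-\lambda^p),$$

which tends to zero as $M\to\infty$. QED

**Proof of Lemma 1.** By condition 3, $q(0)$ is the only $\alpha$ quantile of $|e|$ and $0<q(0)<a$. Hence $q(b)\to q(0)$ as $b\to0$. Choose $U$ so that

$$|z^Tb|+q(b)<a\quad\text{for all } z\in B,\ b\in U.$$

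This is no restriction if $a=\infty$. For $x\in B$, the window with endpoints $x^Tb\pm q(b)$ then lies inside $(-a,a)$, where $f>0$. It follows that the quantile is unique and, by (A.2), that $E[xx^T;S_b]$ is positive definite. Condition 1 gives $E\|x\|^2<\infty$, so dominated convergence and symmetry give $T(b)\to T(0)=0$ as $b\to0$.

Now let $b\in U$ be nonzero, and write $u=x^Tb$ and $q=q(b)>0$. Since $tf(t)$ is odd, the part of the window that is symmetric about zero cancels:

$$b^TE[xe;S_b]=E\Big[u\int_{u-q}^{u+q}tf(t)\,dt\Big]=E\Big[|u|\int_{|q-|u||}^{q+|u|}tf(t)\,dt\Big]. \tag{A.3}$$

The last bracket is nonnegative, and it is positive when $x\in B$ and $u\ne0$. By (A.2) its expectation is positive, so $T(b)\ne0$. QED

**Proof of Lemma 2.** For bounded continuous $\phi$, the strong law for bounded independent variables gives

$$n^{-1}\sum_{i\le n}\{\phi(x_i,e_i)-E\phi(x_i,e)\}\to0\quad\text{almost surely.}$$

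Countably many $\phi$ determine weak convergence, and $G_n\to G$. So with probability one, the empirical distribution of $(x_i,e_i)$ converges to the law of $(x,e)$. Fix such an outcome. The rest of the argument is deterministic, so $b_n$ may depend on the data in any way.

By Slutsky's theorem, the empirical distribution of $(x_i,e_i,|e_i-x_i^Tb_n|)$ converges to the law of $(x,e,|e-x^Tb|)$. The last coordinate has no atoms and a unique $\alpha$ quantile. Hence the $c$th smallest absolute residual tends to $q(b)$, and the fraction of cases tied with it tends to zero. The empirical distribution of the covered cases therefore converges to the law of $(x,e)$ given $S_b$.

On covered cases, $|e_i|$ is at most a constant times $1+\|x_i\|$. By uniform integrability, the covered averages of $x_ix_i^T$ and $x_ie_i$ converge to $E[xx^T\mid S_b]$ and $E[xe\mid S_b]$. So the solution of the normal equations converges to $T(b)$. QED

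**Proof of Theorem 2.** If the conclusion fails, then along some subsequence $b_{oa,n}\to0$ almost surely and $G_n\to G$. Let $D$ be the closed ball with center $v\ne0$ and radius $\|v\|/2$. By Lemma 1, we can take $v$ so small that $\sup_{z\in B}|z^Tv|<a$ and the sets $D,T(D),\ldots,T^k(D)$ all lie in $U\setminus\{0\}$.

Put $\eta=\|v\|/\{2A(h+1)\}$. Let $E_n$ be the event that each of the $K$ subsets has a predictor in every $B_j$, and that all of their cases satisfy $x_i\in B$ and $|e_i-x_i^Tv|\le\eta$. At most $Kh$ cases are involved, each ball holds a fraction at least $\gamma$ of the predictors, and $\inf_{z\in B}P(|e-z^Tv|\le\eta)>0$. Hence $\liminf P(E_n)>0$, and with positive probability $E_n$ occurs infinitely often.

On $E_n$, every start $b$ lies in $D$. Indeed, $b$ fits its subset at least as well as $v$ does, so each of its absolute residuals there is at most $h\eta$. Thus $|x_i^T(b-v)|\le(h+1)\eta$ on the subset, and (A.1) gives $\|b-v\|\le\|v\|/2$.

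Fix an outcome for which $E_n$ occurs infinitely often, $b_{oa,n}\to0$, and the conclusion of Lemma 2 holds. Along a further subsequence, the start that leads to $b_{oa,n}$ converges to some $b\in D$, and its number of steps is a constant $j\le k$. Applying Lemma 2 $j$ times gives $b_{oa,n}\to T^j(b)\ne0$, a contradiction. QED

**Proof of Remark 2.** For $L_1$ steps, let $T(b)$ be the set of minimizers of

$$M_b(w)=E\big[\,|e-x^Tw|\ \big|\ S_b\big],\qquad b\in U.$$

This function is convex, and by (A.2) it tends to infinity with $\|w\|$. Finite convex functions on $\mathbb{R}^p$ that converge pointwise to a finite limit converge uniformly on compact sets (Rockafellar 1970, Theorem 10.8). So when the limit is $M_b$, their minimizers are eventually bounded and accumulate only in $T(b)$.

Apply this first to the mean absolute residual over the covered cases, which converges to $M_b$ by the proof of Lemma 2. This gives Lemma 2 for limit points. Apply it next to $M_b\to M_0$ as $b\to0$. The only minimizer of $M_0$ is $0$, so $T(b)$ shrinks to $0$.

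For nonzero $b\in U$, the derivative of $M_b$ at $0$ in the direction $b$ is $-E[u\,\mathrm{sign}(e)\mid S_b]$. This is negative, by (A.3) with $\mathrm{sign}(t)f(t)$ in place of $tf(t)$. Thus $0\notin T(b)$. The proof of Theorem 2 now applies, with a further subsequence taken at each step.

For the MCD, let $\mu=0$. The subsets are disjoint with probability tending to one, so by exchangeability we may take them to be fixed disjoint blocks of cases. Almost surely each start $(m,V)$ then has $m\ne0$ and $V$ positive definite.

Suppose a sequence of fits converges to such a pair. As in Lemma 2, the empirical distribution of the covered cases converges to the data law conditioned on an ellipsoid $\mathcal E$ with center $m$ and shape $V$. The covered cases are bounded, so their mean and covariance converge, and the limiting covariance is positive definite.

Put $\ell(z)=m^TV^{-1}z$. The squared Mahalanobis distance of $-z$ exceeds that of $z$ by $4\ell(z)$. Hence $\ell>0$ on $\mathcal E\setminus(-\mathcal E)$, a set of positive probability, while $\ell$ integrates to zero over $\mathcal E\cap(-\mathcal E)$. The limiting mean is therefore nonzero. By induction, each of the boundedly many location iterates has a nonzero limit almost surely. QED
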